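# Non-Blockingness of Petri Nets With a Fixed Number $k\ge 3$ of Conflicting Transitions: Primitive Recursive Verification, and $\mathbf F_k$-Complete Enforcement in Bounded Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the complexity of non-blockingness depends on the number $k$ of conflicting transitions of a Petri net, that is, transitions that share an input place. The rest of the net is unrestricted, and the final markings may form any Presburger set. We show that the non-conflicting transitions can be eliminated, leaving a vector addition system with states in which the cycles of each strongly connected component span at most $k$ dimensions. As a result, non-blockingness of possibly unbounded nets, which is Ackermann-complete in general, is primitive recursive for every fixed $k$. With a recent run-length bound of Wang and Tan, it lies in the fast-growing class $\mathbf F_k$ for $k\ge3$. For bounded nets and fixed $k\ge3$ we obtain exact levels: the worst-case size of a conflict-increase basis reachability graph is at level $k$ of the fast-growing hierarchy, and the existence of a non-blocking supervisor under full observation is $\mathbf F_k$-complete.

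## I. Introduction

Petri nets are a standard model of discrete event systems. Their structure separates two phenomena that an automaton merges: concurrency, where events occur independently, and conflict, where they compete for tokens. Structural methods use this separation to avoid listing all states.

A plant is *non-blocking* if a final marking remains reachable whatever has happened so far. One wants to verify this property and, when it fails, to enforce it by a supervisor [5]. For bounded nets both tasks can be carried out on the reachability graph, but its size has no primitive recursive bound [19]. For arbitrary nets, Jančar and Leroux proved that verification is decidable and Ackermann-complete [6].

Basis reachability graphs (BRGs) [3], [4] record only the firings of selected *explicit* transitions. Gu, Ma, Li and Giua adapted them to non-blockingness, first through minimax BRGs [2] and then through *conflict-increase BRGs* (CI-BRGs) [1]. In a CI-BRG all conflicting transitions are explicit. The net must be bounded, and the remaining transitions must form an acyclic subnet and must not increase the linear function that defines the final markings. The experiments in [1] suggest that conflicts are the essential source of difficulty. This raises the question of how hard non-blockingness is when the number of conflicting transitions is the only thing restricted.

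The known bounds do not answer this question. Nets without conflicts have semilinear reachability sets [12], and some structured classes with few shared places are analyzed in [13]. Primitive recursive bounds for reachability are known when the number of counters, or the dimension spanned by cycle effects, is fixed [7]–[11]. For a Petri net that dimension is the rank of the incidence matrix, which can be arbitrarily large when only two transitions are in conflict.

In this paper we prove the following for plants with Presburger final sets and at most $k$ conflicting transitions, where $k\ge3$ is fixed.

1. Non-blockingness is in $\mathbf F_k$, with no boundedness, acyclicity or monotonicity assumption (Theorem 2). It suffices that the incidence columns of the conflicting transitions have rank at most $k$. The proof combines an elimination theorem (Theorem 1) with the run-length bound of [11].
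2. A bounded plant of size $n$ has at most $F_k(e(n))$ reachable markings, with $e$ elementary (Theorem 3). Some bounded plants of size polynomial in $n$ have no CI-BRG with fewer than $F_k(n)$ nodes (Theorem 4).
3. For bounded plants, the existence of a non-blocking supervisor under full observation is $\mathbf F_k$-complete (Theorem 4). Enforcement is the problem proposed at the end of [1], and each further conflicting transition raises its complexity by exactly one level.

Items 2 and 3 do not depend on [11]. For verification we do not determine the exact level: our lower bound is $\mathbf F_{\lfloor k/2\rfloor-1}$ for $k\ge8$ (Theorem 5).

## II. Preliminaries

### A. Petri Nets and Plants

Let $N=(P,T,Pre,Post)$ be a Petri net with arbitrary arc weights and incidence matrix $C=Post-Pre$. A transition $t$ is enabled at $M\in\mathbb N^P$ if $M\ge Pre(\cdot,t)$, and its firing yields $M+C(\cdot,t)$. We write $M\to^*M'$ for reachability. The *firing vector* of a sequence counts the occurrences of each transition, and $\|\cdot\|$ is the 1-norm. The *conflicting transitions* are
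$$T_{conf}=\{t\in T\mid |p^\bullet|\ge2\text{ for some }p\in{}^\bullet t\}.$$
The net is *conflict-free* if this set is empty.

A *plant* is a triple $G=(N,M_0,\mathcal F)$, where the set $\mathcal F$ of final markings is given by a Presburger formula. This includes a generalized mutual exclusion constraint (GMEC) $w^TM\le b$ and any Boolean combination of GMECs. The size $|G|$ is the length of the binary encoding. The plant is *bounded* if finitely many markings are reachable from $M_0$.

**Definition 1.** A plant is *non-blocking* if $\mathcal F$ is reachable from every reachable marking. Given a set of controllable transitions, a *supervisor* disables some of them after each firing sequence. It is *non-blocking* if every sequence that it permits has a permitted extension ending in $\mathcal F$. ◇

For a GMEC, a partition of $T$ into explicit and implicit transitions is a *CI partition* if all of $T_{conf}$ is explicit, the implicit subnet is acyclic, and $w^TC(\cdot,t)\le0$ for all implicit $t$. The BRG of such a partition is a CI-BRG [1]. We need only three properties of BRGs [3], [4]. Their nodes are reachable markings. Each arc represents a firing sequence with exactly one explicit transition. The explicit projection of every firing sequence labels a path.

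### B. Presburger Sets and Fast-Growing Functions

A *linear set* has the form $\{b+Bu\mid u\in\mathbb N^j\}$, with $b$ and $B$ over $\mathbb N$. The columns of $B$ are its *periods*. The Presburger-definable sets are the finite unions of linear sets, also called semilinear sets. Deciding a Presburger sentence, and converting a formula to such a union, take elementary time [24].

Let $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{(x+1)}(x)$, where the superscript denotes iteration. For $j\ge2$, call $f$ *$j$-bounded* if $f\le F_j^{(c)}$ for some constant $c$. These functions are closed under composition, and an *elementary* bound is a 2-bounded one. If $f\le F_j^{(c)}$, then monotonicity gives
$$f^{(i)}(x)\le F_{j+1}(x+ci),\qquad f(F_{j+1}(x))\le F_{j+1}(x+c).\tag{1}$$
For $k\ge3$, the class $\mathbf F_k$ consists of the problems decidable in time $F_k(f(n))$ for some $(k-1)$-bounded $f$. Hardness refers to reductions computable in $(k-1)$-bounded time [23]. The letter $e$ denotes an elementary function, which may change between occurrences.

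### C. Vector Addition Systems With States

A *VASS* is a finite directed graph whose edges carry integer vectors, called effects. A configuration consists of a state and a vector of nonnegative counters. Taking an edge adds its effect, provided the counters stay nonnegative. The *SCC dimension* is the largest dimension spanned by the cycle effects of one strongly connected component (SCC) [10].

**Proposition 1.** The following hold for any number of counters.

(a) [11, Theorem 34] Fix $r\ge3$. In a VASS of SCC dimension at most $r$, if one configuration is reachable from another, then it is reachable by a run whose length is an $(r-1)$-bounded function of the instance size $n$. The bound is doubly exponential for $r=3$ and is $F_{r-1}(O(n))$ for $r\ge4$.

(b) [8, Theorem 3.4] If all cycle effects of a VASS span at most two dimensions, then its reachability relation is semilinear.

Reference [11] is a recent preprint. The earlier bound $F_r(e(n))$ of [8], stated for SCC dimension in [9, Theorem 2.1], can replace (a) at the cost of one level in Theorem 2.

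**Proposition 2.** Let each edge of a finite directed graph carry two integer vectors $\alpha$ and $\beta$, extended additively to walks. Suppose that on the closed walks at a state $q$, the value of $\alpha$ determines the value of $\beta$. Then the $\beta$-values of these walks span the same space as those of the simple cycles in the SCC of $q$. Its dimension is at most the dimension spanned by the $\alpha$-labels.

*Proof:* Closed walks decompose into simple cycles. Conversely, if $\theta$ is a cycle of the SCC and $\sigma,\sigma'$ lead from $q$ to $\theta$ and back, then $\beta(\theta)=\beta(\sigma\theta\sigma')-\beta(\sigma\sigma')$.

Now take an integer linear relation among the $\alpha$-values of closed walks at $q$. Move the negative terms to the other side and concatenate the walks on each side. We obtain two closed walks with equal $\alpha$, hence with equal $\beta$. So the $\beta$-values satisfy the same relation. ∎

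## III. Eliminating the Non-Conflicting Transitions

From now on $T_E=T_{conf}$ is the set of explicit transitions, and $T_I=T\setminus T_E$ is the set of implicit ones. Let $C_E$ and $C_I$ be the corresponding column blocks of $C$. The *conflict rank* of $N$ is $\operatorname{rank}C_E\le|T_{conf}|$.

Call the input places of implicit transitions *private*, and call all other places *outer*. Explicit transitions take no tokens from private places, and implicit transitions take none from outer places. The net $N_I$ formed by the private places and $T_I$ is conflict-free. It may have cycles and infinite firing sequences.

### A. Quotas

**Definition 2.** In a conflict-free net, $z\in\mathbb N^T$ is a *stopping vector* of a marking $M$ if every transition $t$ has an input place $p$ with $M(p)+C(p,\cdot)z<Pre(p,t)$. The left side is allowed to be negative. ◇

The next statement is the classical least action principle; see [12], [14]. It extends the uniqueness of maximal implicit firing vectors in [1] to nets with cycles.

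**Proposition 3.** In a conflict-free net, every firing sequence from $M$ has a firing vector below every stopping vector of $M$. A stopping vector exists if and only if some firing sequence ends in a dead marking. In that case all maximal firing sequences have the same firing vector, which is the least stopping vector.

*Proof:* Let $z$ be a stopping vector. Suppose a sequence has firing vector $z'\le z$ with $z'(t)=z(t)$, and let $p$ be the place given for $t$ by Definition 2. Only the entry of $t$ can be negative in row $p$ of $C$. Hence
$$M(p)+C(p,\cdot)z'\le M(p)+C(p,\cdot)z<Pre(p,t),$$
and $t$ is disabled. Thus no sequence exceeds $z$. The other claims follow because the firing vector of a sequence ending in a dead marking is a stopping vector. ∎

To make stopping vectors exist, give each $t\in T_I$ a new private input place, its *quota place*, with an arc of weight one. Denote the resulting nets by $\hat N$ and $\hat N_I$. A marking of $\hat N$ is a pair $(M,y)$, where $y\in\mathbb N^{T_I}$ is the quota.

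Fix $(M,y)$. For $x\in\mathbb N^{T_E}$, let $v(x)$ be the restriction of $(M+C_Ex,y)$ to the private places. It is nonnegative, and $y$ is one of its stopping vectors in $\hat N_I$. Let $z(x)$ be the least one, and put
$$S(x)=M+C_Ex+C_Iz(x).$$

**Proposition 4.** (a) Every firing sequence from $(M,y)$ with explicit firing vector $x$ can be extended by implicit transitions to reach $(S(x),y-z(x))$.

(b) Let $t_1\cdots t_\ell\in T_E^*$ have prefix firing vectors $x_0=0,x_1,\dots,x_\ell$. This word is the explicit projection of a firing sequence from $(M,y)$ if and only if
$$S(x_{i-1})\ge Pre(\cdot,t_i)\qquad(1\le i\le\ell).\tag{2}$$
In that case one such sequence passes through $S(x_0),\dots,S(x_\ell)$.

*Proof:* (a) Explicit firings only add tokens to private places, so the implicit subsequence is firable in $\hat N_I$ from $v(x)$. It ends with the same private tokens as the whole sequence. Extend it to a maximal sequence and apply Proposition 3.

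(b) (only if) By (a), the marking just before $t_i$ leads to $S(x_{i-1})$ by implicit firings, and these cannot disable $t_i$. (if) Alternate the extensions in (a) with the firings of $t_1,\dots,t_\ell$. ∎

Write $\mathrm{Fire}(M,y)$ if $y$ is the firing vector of a firing sequence of $N_I$ from the private part of $M$. This holds exactly when $y$ is the least stopping vector under the quota $y$, so it is a Presburger condition. By Proposition 4, $M\to^*M'$ holds in $N$ if and only if there are a quota $y$ and a word satisfying (2), with firing vector $x$, such that
$$\mathrm{Fire}(M+C_Ex,y)\quad\text{and}\quad M'=M+C_Ex+C_Iy.\tag{3}$$
For the forward direction, take as quota the implicit firing vector of the given sequence.

### B. Selectors

Even after a maximal implicit sequence, a private place can hold arbitrarily many tokens, because its output transition may be waiting for another place. We remove this waiting by considering one input place per transition at a time. Related devices are policies for monotone fixed-point equations [16] and transition contraction [15].

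**Definition 3.** A *selector* $\pi$ chooses one input place $\pi(t)$ in $\hat N$ for each $t\in T_I$. Let $N_\pi$ be the subnet formed by these places and $T_I$. If a marking $v$ of $N_\pi$ has a stopping vector, let $z_\pi(v)$ be the least one, and let the *residual* $s_\pi(v)$ be the dead marking that it yields. Otherwise put $s_\pi(v)=\bot$. ◇

Arguments of $z_\pi$ and $s_\pi$ are tacitly restricted to the places of $N_\pi$. A residual has fewer than $Pre(\pi(t),t)$ tokens on each $\pi(t)$, so there are finitely many residuals. We call $\pi$ *active at* $x$ if $s_\pi(v(x))\ne\bot$.

**Proposition 5.** (a) Every selector active at $x$ satisfies $z(x)\le z_\pi(v(x))$. Some selector is active at $x$ and gives equality.

(b) For $u\ge0$ we have $s_\pi(v+u)=s_\pi(s_\pi(v)+u)$, where $\bot$ is absorbing. If this value is not $\bot$, then $z_\pi(v+u)=z_\pi(v)+z_\pi(s_\pi(v)+u)$.

*Proof:* (a) A stopping vector in $N_\pi$ is a stopping vector in $\hat N_I$. For equality, let $\pi(t)$ be a place that witnesses Definition 2 for $t$ and $z(x)$. Then $z(x)$ is a stopping vector in $N_\pi$.

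(b) A stopping vector of $v+u$ is also one of $v$, which settles the case $s_\pi(v)=\bot$. Otherwise, fire from $v+u$ a maximal sequence of $v$. This reaches $s_\pi(v)+u$. Continue from there and apply Proposition 3. ∎

Each selector therefore defines a finite automaton $\mathcal A_\pi$ on the residuals and $\bot$. It depends on $N$ but not on $(M,y)$. On reading $t\in T_E$ in a residual $s$, it moves to $s_\pi(s+C(\cdot,t))$. Unless that state is $\bot$, it outputs $z_\pi(s+C(\cdot,t))$. By (b), a word with firing vector $\xi$ leads from $s$ to $s_\pi(s+C_E\xi)$. Unless that state is $\bot$, the total output is
$$z_\pi(s+C_E\xi).\tag{4}$$

**Example 1.** Let $t_1$ and $t_2$ each take a token from $p$ and put it into the initially empty places $p_1$ and $p_2$, respectively. Let one implicit transition take two tokens from $p_1$ and three from $p_2$, and return five to $p$. There are three selectors, and
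$$z(x)=\min\{\lfloor x(t_1)/2\rfloor,\ \lfloor x(t_2)/3\rfloor,\ y\}.$$
The first automaton counts $t_1$ modulo 2, the second counts $t_2$ modulo 3, and the third stays in one state. Condition (2) splits into three counter tests, one for each term of the minimum. ◇

### C. The Elimination Theorem

**Theorem 1.** From any Petri net $N$ of conflict rank $r$ one can compute, in elementary time, a VASS $V$ of SCC dimension at most $r$ and a Presburger formula $\psi$ such that, for all markings $M$ and $M'$,
$$M\to^*M'\iff\exists\gamma,\gamma':\ \gamma\to^*\gamma'\text{ in }V\ \text{ and }\ \psi(M,M',\gamma,\gamma').$$

*Proof:* *Construction.* The main states of $V$ are those of the product of all automata $\mathcal A_\pi$. There is a counter $(\pi,p)$ for each selector $\pi$ and outer place $p$, and a *tracking counter* for each place of $N$. From a main state, each $t\in T_E$ is executed by two edges through a fresh intermediate state.

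- The first edge subtracts $Pre(p,t)$ from $(\pi,p)$, for each outer $p$ and each $\pi$ whose current state is not $\bot$.
- The second edge advances all automata. For each $\pi$ whose new state is not $\bot$, it adds $Post(p,t)+C_I(p,\cdot)\zeta$ to $(\pi,p)$, where $\zeta$ is the output of $\mathcal A_\pi$. It also adds $C(\cdot,t)$ to the tracking counters.

Call $\gamma$ *initial for* $(M,y)$ if its state is $(s_\pi(v(0)))_\pi$ and each counter $(\pi,p)$ with $\pi$ active at $0$ equals $M(p)+C_I(p,\cdot)z_\pi(v(0))$. The other counters are arbitrary.

The formula $\psi$ says that there is a quota $y$ such that $\gamma$ is initial for $(M,y)$, the state of $\gamma'$ is a main state, and (3) holds with $C_Ex$ replaced by the change in the tracking counters. Least stopping vectors are Presburger-definable, so $V$ and $\psi$ are computable in elementary time.

*Correctness.* Start in an initial configuration and execute a word with firing vector $x$. By Proposition 5(b), the automata not in $\bot$ are those active at $x$. For these, counter $(\pi,p)$ equals
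$$M(p)+C_E(p,\cdot)x+C_I(p,\cdot)z_\pi(v(x)).$$
Since $C_I(p,\cdot)\ge0$ for outer $p$, Proposition 5(a) shows that the minimum of these values over the active selectors is $S(x)(p)$. On private places, $S(x)$ is nonnegative and explicit transitions need no tokens. Hence the first edge for $t$ can be taken exactly when $S(x)\ge Pre(\cdot,t)$.

The second edge decreases only tracking counters, and these may start as large as needed. So the executable words are exactly those satisfying (2), and (3) gives the equivalence.

*Dimension.* Consider a closed walk at a main state, and let $\xi$ be the firing vector of its word. Since $\bot$ is absorbing, each automaton is in $\bot$ throughout the walk or never. In the first case its counters do not change. In the second case, if it starts in $s$, then by (4) counter $(\pi,p)$ changes by
$$C_E(p,\cdot)\xi+C_I(p,\cdot)z_\pi(s+C_E\xi).$$
The tracking counters change by $C_E\xi$. Thus $C_E\xi$ determines the whole effect. Every cycle contains a main state, so Proposition 2 bounds the SCC dimension by $\operatorname{rank}C_E$. ∎

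**Corollary 1.** Every net of conflict rank at most two has a semilinear reachability relation. In particular, this holds for nets with at most two conflicting transitions.

*Proof:* Apply Proposition 1(b) to each SCC of $V$, compose the relations along the finitely many ways of traversing the SCCs, and apply $\psi$. ∎

## IV. Non-Blockingness Verification in Arbitrary Nets

In this section the conflict rank is at most a fixed $r\ge3$.

### A. Reachability Queries

A *query* consists of a net and a Presburger formula $\theta$ whose free variables include markings $M^0,\dots,M^s$. A *solution* is a satisfying assignment with $M^0\to^*M^1\to^*\cdots\to^*M^s$.

**Proposition 6.** Whether a query has a solution is decidable in $(r-1)$-bounded time. If it has one, then it has one whose entries are $(r-1)$-bounded in the size of the query.

*Proof:* Extend $\theta$ by configurations $\gamma_i,\gamma_i'$ and the conditions $\psi(M^{i-1},M^i,\gamma_i,\gamma_i')$ for $1\le i\le s$. Split the resulting set according to the states of these configurations, and then into linear sets. For each linear set, build a VASS with one counter per coordinate and three consecutive parts.

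1. The first part adds the base vector. It then passes through a line of states, each with one self-loop that adds a period.
2. The second part runs, for $i=1,\dots,s$, a copy of $V$ on the counters of $\gamma_i$, between the prescribed states.
3. The third part is a line of states with one self-loop each. For each counter of $\gamma_i$, a loop decrements it together with the matching counter of $\gamma_i'$. For each variable of $\theta$, a loop decrements its counter.

This VASS has a complete run from zero counters to zero counters exactly when the linear set contains a tuple with $\gamma_i\to^*\gamma_i'$ for all $i$. Its size is elementary and its SCC dimension is at most $r$. Proposition 1(a) bounds a shortest such run, and hence the tuple that it loads. Exhaustive search up to that bound decides the query. ∎

### B. Cores

Following [6], a *core* of a set $\mathcal L$ of markings is a set $\mathcal K$ with two properties: no marking of $\mathcal K$ reaches $\mathcal L$, and every marking that cannot reach $\mathcal L$ reaches $\mathcal K$. The construction below is that of Jančar and Leroux, and the treatment of minimal elements goes back to Valk and Jantzen [17]. What is new here is the bound in terms of the conflict rank.

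**Proposition 7.** Given a net of conflict rank at most $r$ and a linear set $\mathcal L=\{b+Bu\mid u\in\mathbb N^j\}$, of total size $n$, a Presburger formula for a core of $\mathcal L$ is computable in time $F_r(e(n))$.

*Proof:* With all vectors ranging over nonnegative integers, define
$$U=\{(a,u)\mid\exists a',u':\ a+Bu\to^*a'+Bu',\ \|a'\|<\|a\|\}$$
and, for each $a$ with $\|a\|\le\|b\|$,
$$U_a=\{u\mid\exists u':\ a+Bu\to^*b+Bu'\}.$$
These sets are upward closed, since the same tokens can be added at both ends of a firing sequence. Let $\mathcal K$ consist of the markings $a+Bu$ such that either $\|a\|>\|b\|$ and $(a,u)\notin U$, or $\|a\|\le\|b\|$ and $u\notin U_a$.

By definition, no marking of $\mathcal K$ reaches $\mathcal L$. Suppose that $M$ cannot reach $\mathcal L$. Among all pairs $(a,u)$ with $M\to^*a+Bu$, choose one with least $\|a\|$. Then $(a,u)\notin U$, and $u\notin U_a$ if $\|a\|\le\|b\|$. So $a+Bu\in\mathcal K$, and $\mathcal K$ is a core.

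It remains to find the minimal elements of each of these upward closed sets. Let $W\subseteq\mathbb N^d$ be one of them. It is a projection of the solution set of a query of size at most $\beta_0=e(n)$, and we take $\beta_0\ge d$. Proposition 6 gives an $(r-1)$-bounded function $\Phi$, with $\Phi(\beta)\ge\beta$, that has the following property. If $\beta\ge\beta_0$ and an element of $W$ has prescribed values at most $\beta$ on some coordinates, then some element with these values has all entries at most $\Phi(\beta)$.

Let $v$ be minimal in $W$. Put $\beta_{i+1}=\Phi(\beta_i)$ and $J_i=\{c\mid v(c)\le\beta_i\}$. Some $v'\in W$ agrees with $v$ on $J_i$ and has all entries at most $\beta_{i+1}$. If $J_{i+1}=J_i$ and this set omits a coordinate, then $v'\le v$ and $v'\ne v$, contradicting minimality. Hence $J_d$ contains all coordinates. By (1), all entries of $v$ are at most $\Phi^{(d)}(\beta_0)\le F_r(e(n))$.

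Test all vectors up to this bound by Proposition 6. The members found generate $W$ as an upward closed set, which yields a formula for $\mathcal K$. The time is an $(r-1)$-bounded function of $F_r(e(n))$, so (1) gives the claim. ∎

### C. Algorithm

**Algorithm 1:** Non-blockingness verification

*Input:* a plant $G=(N,M_0,\mathcal F)$.

1. Write $\mathcal F$ as a union of linear sets $\mathcal L_1,\dots,\mathcal L_s$.
2. Compute a core $\mathcal K_i$ of each $\mathcal L_i$.
3. Decide whether $M_0\to^*M^1\to^*\cdots\to^*M^s$ for some markings $M^i\in\mathcal K_i$.
4. Output "blocking" if so, and "non-blocking" otherwise.

**Theorem 2.** Fix $r\ge3$. For plants of conflict rank at most $r$ with Presburger final sets, bounded or not, Algorithm 1 decides non-blockingness in time $F_r(e(|G|))$. In particular, for fixed $k\ge3$, the problem is in $\mathbf F_k$ for plants with at most $k$ conflicting transitions.

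*Proof:* The criterion in Step 3 is [6, Proposition 2.1]. If the markings $M^i$ exist, then $M^s$ is reachable from every $M^i$, so it reaches no $\mathcal L_i$. Conversely, suppose that a reachable marking cannot reach $\mathcal F$. Neither can any of its successors, so from it we can visit $\mathcal K_1,\dots,\mathcal K_s$ in turn.

By Proposition 7 and (1), Steps 1 and 2 take time $F_r(e(|G|))$. By Proposition 6, the time of Step 3 is an $(r-1)$-bounded function of this quantity. Apply (1) again. ∎

**Discussion 1.** In Step 3, $M_0$ may range over a Presburger set. The same bound therefore decides non-blockingness for all values of the parameters in an initial marking, as in the parameterized benchmark of [1]. It also covers reversibility, by taking $\mathcal F=\{M_0\}$, and liveness, by taking $\mathcal F=\{M\mid M\ge Pre(\cdot,t)\}$ for each $t$. □

## V. The State Space of Bounded Nets

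Call a sequence of vectors *bad* if there are no indices $i<j$ with $v_i\le v_j$. The next proof uses the standard decomposition of bad sequences [18]. The additional observation is that a coordinate equal to the index makes planes cheap, which saves one level of the hierarchy.

**Proposition 8.** Fix $k\ge3$. Let $v_0,\dots,v_\ell\in\mathbb N^d$ be bad, with $v_i(d)=i$ and $\|v_i\|\le K(i+1)$. Suppose that the terms lie in $K$ affine subspaces of dimension at most $k$, whose direction spaces are spanned by integer vectors of norm at most $K$. Then $\ell\le F_k(e(K+d))$.

*Proof:* A *flat* is a nonempty intersection of one of these subspaces with hyperplanes of the form $v(c)=a$. By Cramer's rule, the direction space of every flat is spanned by integer vectors of norm at most some $K_1=e(K+d)$, with $K_1\ge1$. Put $H=K(1+(1+K_1)^2)$. We make two observations about a flat $A$ containing $v_i$.

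(i) By badness, each later term in $A$ lies in one of the sets $A\cap\{v(c)=a\}$ with $0\le a<v_i(c)$. There are at most $K(i+1)$ such sets, and the nonempty ones are flats of dimension $\dim A-1$.

(ii) If $\dim A\le2$, then $A$ contains at most $H(i+1)$ later terms. To see this, note that they lie on at most $K(i+1)$ lines: those of (i) if $\dim A=2$, and $A$ itself if $\dim A=1$. Each of these lines has a rational point $o$ of norm at most $(1+K_1)K(i+1)$. In the first case, reach it from $v_i$ by moving along a spanning vector whose $c$th entry is nonzero. In the second case, take $o=v_i$.

Let $\delta$ be an integer direction vector of such a line, with $\|\delta\|\le K_1$. If $\delta\ge0$ or $\delta\le0$, then any two points of the line are comparable. Of two terms on it, the smaller would come first, because the last coordinate is the index. So the line contains at most one term. If $\delta$ has entries of both signs, then $o+\lambda\delta\ge0$ implies $|\lambda|\le\|o\|$. Every term on such a line therefore has norm, and hence index, at most $(1+K_1)^2K(i+1)$. Adding the two counts proves (ii).

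Now process the terms in order, keeping a pool of *items* to which all unprocessed terms are assigned. An item is either a flat $A$, of level $\max(\dim A-1,1)$, or a ticket for one term, of level 0. Initially the pool consists of the $K$ given subspaces. Step $i$ removes the item of $v_i$. A flat of dimension at least three is replaced by the flats in (i). A smaller flat is replaced by tickets for the later terms assigned to it. A ticket is not replaced.

Step $i$ thus adds at most $H(i+1)$ items, all of lower level than the item removed. For $i\ge H$, the pool before step $i$ has at most $K+Hi(i+1)/2<i^3$ items.

Define $f_0(i)=i+1$ and $f_{j+1}(i)=f_j^{(i^3)}(i)$. We claim that if $i\ge H$ and $f_j(i)\le\ell+1$, then one of the steps $i,\dots,f_j(i)-1$ removes an item of level at least $j$. This is clear for $j=0$. For $j+1$, the interval splits into $i^3$ intervals to which the claim for $j$ applies. If no item of level above $j$ were removed, then no item of level $j$ would be created, while $i^3$ of them would be removed. The pool is too small for this.

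No item has level $k$ or more, so $\ell<f_k(H)$. Finally, $f_1$ is a polynomial, so $f_2$ is elementary. By (1) and induction, $f_{j+1}(i)\le F_{j+1}(i+c_ji^3)$ for all $j\ge2$ and suitable constants $c_j$. ∎

**Theorem 3.** Fix $k\ge3$. A bounded plant $G$ with at most $k$ conflicting transitions has at most $F_k(e(|G|))$ reachable markings. The same bound holds for the number of nodes of each of its BRGs.

*Proof:* Let $M$ be reachable. Choose a firing sequence to $M$ with the fewest explicit transitions, say $t_1\cdots t_\ell$, and let $y$ be its implicit firing vector. Apply Proposition 4 to $(M_0,y)$ and write $S_i=S(x_i)$. Then $S_\ell=M$. We check the hypotheses of Proposition 8 for $v_i=(S_i,i)$, with $K=e(|G|)$ independent of $M$ and $y$.

*Badness.* Suppose $S_i\le S_j$ with $i<j$. Since $S_i\to^*S_j$ and the plant is bounded, $S_i=S_j$. Cutting out this segment contradicts the minimality of $\ell$.

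*Linear growth.* Consider the Presburger set
$$Z=\{(x,M')\in\mathbb N^{T_E}\times\mathbb N^P\mid\exists z:\ \mathrm{Fire}(M_0+C_Ex,z),\ M'=M_0+C_Ex+C_Iz\}.$$
It contains $(x_i,S_i)$. We show that it has finitely many elements with first component $x_i$.

Let $z$ satisfy $\mathrm{Fire}(M_0+C_Ex_i,z)$, and put $z'=\max(z,z(x_i))$. Under the quota $z'$, both $z$ and $z(x_i)$ are firable, so the least stopping vector is $z'$ by Proposition 3. The sequence leading to $S_i$ respects this quota. By Proposition 4(a), the marking $M_0+C_Ex_i+C_Iz'$ is therefore reachable. There are finitely many reachable markings, and $0\le z'-z\le z(x_i)$. So $M_0+C_Ex_i+C_Iz$ takes finitely many values.

Write $Z$ as a union of linear sets of elementary size. In a linear set containing $(x_i,S_i)$, every nonzero period must have a nonzero first component. As $\|x_i\|=i$, nonzero periods are used at most $i$ times in total. This gives $\|v_i\|\le K(i+1)$.

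*Few subspaces.* Color the index $i$ by a pair $(\pi,s)$, where $\pi$ gives equality in Proposition 5(a) at $x_i$ and $s=s_\pi(v(x_i))$. The number of colors is elementary.

In $\mathcal A_\pi$ without the state $\bot$, label an edge that reads $t$ and outputs $\zeta$ by two vectors: the unit vector $\alpha\in\mathbb N^{T_E}$ of $t$, and $\beta=(C(\cdot,t)+C_I\zeta,\,1)$. By (4), $\alpha$ determines $\beta$ on closed walks at $s$. If $i<j$ both have color $(\pi,s)$, then $t_{i+1}\cdots t_j$ is such a walk, and its $\beta$-value is $v_j-v_i$. By Proposition 2, each color class lies in an affine subspace of dimension at most $k$. Its direction space is spanned by labels of simple cycles, which have elementary norm.

Proposition 8 now gives $\ell\le F_k(e(|G|))$, and $\|M\|\le K(\ell+1)$. Count the markings of at most this norm and apply (1). ∎

## VI. Worst-Case Benchmarks

We now construct hard plants. Their final sets are single GMECs, and their conflicting transitions form the explicit set of a CI partition. The main difficulty is to realize an arbitrarily large finite control using only $k$ conflicting transitions.

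### A. Counter Programs as Plants

Let $\mathbf e_j$ be the $j$th unit vector and $\mathbf 1$ the all-ones vector.

**Definition 4.** A *program* has counters $c\in\mathbb N^d$, initially zero, and finitely many states. These include an initial state and some terminal states, one of which is called acc. Each nonterminal state has a nonempty ordered list of outgoing edges. An edge $\tau$ has an effect $\eta_\tau\in\mathbb Z^d$ and is of one of two kinds:

- an *unguarded* edge has $\eta_\tau\ge0$ and is always usable;
- an edge *guarded by* $c_j$ has $\eta_\tau\ge-\mathbf e_j$ and is usable when $c_j\ge1$.

The last edge of each list is unguarded, and a run may take any usable edge. The program has *width* $k$ if there are a rational $d\times k$ matrix $A$ and vectors $\delta_\tau\in\{1,2,\dots\}^k$ with $\eta_\tau=A\delta_\tau$ for all $\tau$. ◇

Let the integer $L$ exceed the absolute values of all entries of the effects. We use two ways of obtaining a width.

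- **(W1)** Every program has width $d+1$. Take $\delta_\tau=(\eta_\tau+L\mathbf 1,L)$ and $A=[I\mid-\mathbf 1]$.
- **(W2)** If every effect has positive coordinate sum, then the program has width $d$. Take $\delta_\tau=(I+L\mathbf 1\mathbf 1^T)\eta_\tau$ and $A=(I+L\mathbf 1\mathbf 1^T)^{-1}$.

**Proposition 9.** Fix $k\ge3$. From a program of width $k$, given with $A$ and the $\delta_\tau$ and with all numbers in unary, one can construct in polynomial time a plant with the following properties.

(a) $T_{conf}=\{t_1,\dots,t_k\}$, the final set is a GMEC, and $(T_{conf},T\setminus T_{conf})$ is a CI partition.

(b) The firing sequences trace the runs of the program, with at least one explicit firing per edge. At a state, the outgoing edges are offered in their order. Transition $t_2$ takes the offered edge and is enabled exactly when that edge is usable. Transition $t_1$ passes on to the next edge and is enabled exactly when there is one. At all other times exactly one transition is enabled, until a terminal state is reached, where the net is dead.

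(c) A reachable marking is final exactly when the run has reached acc.

(d) The plant is bounded if the program has finitely many reachable configurations.

*Proof:* We draw the program on a $k$-dimensional discrete torus and let $t_j$ make a unit step in direction $j$.

*Step 1: Routes.* Let the integer $\mu$ exceed all entries of all $\delta_\tau$. Subdivide each edge $\tau$ from $q$ to $q'$ as $q=s_0,s_1,\dots,s_\mu,s_{\mu+1}=q'$, using $\mu$ fresh vertices. States and fresh vertices are called *sites*, and the steps $s_i\to s_{i+1}$ are called *hops*. A *descent* in a sequence of numbers is a position where the next number is smaller.

For each $j=2,\dots,k$, give the sites distinct natural numbers $h_j(s)$. Give the states smaller numbers than the fresh sites, and arrange that $h_j(s_1),\dots,h_j(s_\mu)$ has $\delta_\tau(j)-1$ descents. Then $h_j(s_0),\dots,h_j(s_{\mu+1})$ has $\delta_\tau(j)$ descents.

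For coordinate 1, give the hops distinct natural numbers $a(\tau,i)$, $0\le i\le\mu$, and choose one further number $a^*$. In increasing order, the numbers are:

1. all *arrival numbers* $a(\tau,\mu)$;
2. the number $a^*$;
3. all *departure numbers* $a(\tau,0)$, respecting the order of each edge list;
4. the remaining numbers, arranged so that $a(\tau,1),\dots,a(\tau,\mu-1)$ has $\delta_\tau(1)-1$ descents.

Then $a^*,a(\tau,0),\dots,a(\tau,\mu),a^*$ has $\delta_\tau(1)$ descents. All numbers can be taken below some $D$ of polynomial size. Congruences below are modulo $D$.

Put $o_q=(a^*,h_2(q),\dots,h_k(q))$. The *route* of $\tau$ starts at $o_q$ and consists of positive unit steps. For $i=0,\dots,\mu$, it increases coordinate 1 until it is congruent to $a(\tau,i)$, and then performs hop $i$. The hop increases each coordinate $j=2,\dots,k$ in turn until it is congruent to $h_j(s_{i+1})$. After the last hop, the route increases coordinate 1 until it is congruent to $a^*$. Each descent causes one wrap-around, so the route ends at $o_{q'}+D\delta_\tau$.

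*Step 2: Routes do not interfere.* The *line* of a site $s$ is the set of residues whose coordinates $2,\dots,k$ are $h_2(s),\dots,h_k(s)$.

No inner point of a hop $s\to s'$ lies on a line. Up to the end of the move in coordinate 2, such a point has $k$th coordinate $h_k(s)$ and second coordinate different from $h_2(s)$. Afterwards it has second coordinate $h_2(s')$ and $k$th coordinate different from $h_k(s')$. This is where $k\ge3$ is used.

The inner points of one hop are distinct, and those of different hops differ in coordinate 1. The line of a fresh site is traversed by one route, for less than a full turn. On the line of a state, routes move from the arrival numbers up to $a^*$, and from there up to the departure numbers.

Let $\Gamma$ be the set of pairs $(\rho,i)$ such that some route makes a step in direction $i$ from the residue $\rho$. By the preceding observations, a walk along $\Gamma$ can branch only at departure points. There, direction 2 takes the edge, and direction 1 leads to the next departure point, if there is one.

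Start such a walk at $o_{q_0}$, where $q_0$ is the initial state. After completing edges $\tau_1,\dots,\tau_m$ and arriving at $q$, its position is $x=o_q+D\sum_i\delta_{\tau_i}$. At a departure point of $q$ with residue $\rho\in\{0,\dots,D-1\}^k$, the counters are therefore
$$c=A(x-\rho)/D.$$

A *rule* $(\rho,i,g)$ permits a step in direction $i$ from a position $x\equiv\rho$ only if $g(x)\ge0$. Here $g$ is an affine function with integer coefficients. For each $(\rho,i)\notin\Gamma$, take the rule with $g=-1$. For each edge guarded by $c_j$, with departure residue $\rho$, take the rule $(\rho,2,g)$, where $g$ is $A(j,\cdot)(x-\rho)-D$ multiplied by a positive common denominator of $A$.

Call a walk *legal* if it obeys all rules. Legal walks trace the program as described in (b). Every legal position is within one route length of a position that represents counters $c\ge0$. So there is a computable integer $\Lambda\ge1$, with polynomially many bits, such that $g(x)\ge-\Lambda$ for all rules and all legal positions $x$.

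*Step 3: The net.* For $1\le j\le k$ and $0\le a<D$, create a private place $p_{j,a}$ and an implicit transition $u_{j,a}$. Transition $t_j$ adds one token to each $p_{j,a}$, and $u_{j,a}$ removes $D$ tokens from it. Initially $p_{j,a}$ holds $(o_{q_0}(j)-a)\bmod D$ tokens. Thus $u_{j,a}$ becomes enabled exactly when $x(j)$ becomes congruent to $a$.

Add a lock place with one token, taken by every $t_j$ and returned by every $u_{j,a}$. Each explicit firing is then followed by exactly one implicit firing. Call the markings with a token on the lock *settled*.

For each rule $(\rho,i,g)$, put
$$\phi(x)=g(x)+\Lambda\,|\{j\mid x(j)\not\equiv\rho(j)\}|.$$
At legal positions $\phi(x)\ge-\Lambda$, and $\phi(x)\ge0$ exactly when the rule does not forbid direction $i$. The increment $\phi(x+\mathbf e_j)-\phi(x)$ depends only on $j$ and on the new residue $a$ of coordinate $j$. Denote it by $\Delta_{j,a}$, and choose an integer $E\ge1$ that bounds all $|\Delta_{j,a}|$.

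Create a place for the rule, initially holding $E+\Lambda+\phi(o_{q_0})$ tokens. Each $t_j$ with $j\ne i$ takes $E$ tokens from it. Transition $t_i$ takes $E+\Lambda$ tokens and returns $\Lambda$. Each $u_{j,a}$ adds $E+\Delta_{j,a}$ tokens. By induction, the place holds $E+\Lambda+\phi(x)\ge E$ tokens at settled markings. It never disables $t_j$ for $j\ne i$ there, and it disables $t_i$ exactly when the rule forbids direction $i$. So the explicit sequences of the net are the legal walks, which proves (b).

Finally, create a place $p_f$ that holds $1+|\{j\mid x(j)\equiv o_{\rm acc}(j)\}|$ tokens at settled markings. Every $t_j$ takes one token from it, and $u_{j,a}$ adds zero, one or two as required. Let $\mathcal F$ be the GMEC $-M(p_f)\le-(k+1)$. Unsettled markings have at most $k$ tokens on $p_f$, so (c) holds.

Each $u_{j,a}$ has one input place, which is private and is fed only by $t_j$. No implicit transition removes tokens from $p_f$. This gives (a). For (d), the vector $Ax$ stays within a bounded distance of $Dc$, so bounded counters give bounded places. There are at most $kD^k$ rules, so the construction takes polynomial time. ∎

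### B. On Enforcement

Call a program *deterministic* if each edge list consists of one unguarded edge, possibly preceded by one guarded edge. Its *honest run* always takes the first usable edge. The next proposition uses the familiar idea that an adversary can enforce zero tests in a monotone system; see [22].

**Proposition 10.** In the plant of a deterministic program, let $t_1$ be the only controllable transition. If the honest run ends in acc, then a non-blocking supervisor exists. If it ends in another terminal state, then none exists.

*Proof:* In the first case, disable $t_1$ whenever $t_2$ is enabled. Only the honest run remains, and it ends in a final marking.

In the second case, consider a non-blocking supervisor. Each transition of the honest firing sequence is either uncontrollable or the only enabled transition at a non-final marking. By induction, the supervisor permits the whole sequence. The sequence ends in a dead marking that is not final, a contradiction. ∎

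**Theorem 4.** Fix $k\ge3$.

(a) Deciding whether a bounded plant with at most $k$ conflicting transitions has a non-blocking supervisor under full observation is $\mathbf F_k$-complete. Hardness holds even if there is one controllable transition, the final set is one GMEC, and $T_{conf}$ is the explicit set of a CI partition.

(b) For every $n\ge1$ there is such a plant, of size polynomial in $n$, all of whose CI-BRGs have at least $F_k(n)$ nodes.

*Proof:* *Membership.* Construct the reachability graph and identify its final markings. The algorithm of Wonham and Ramadge [5] decides the existence of a non-blocking supervisor in time polynomial in this graph. By Theorem 3 and (1), the total time is $F_k(e(|G|))$.

*Hardness.* We reduce from the following problem. Given $n\ge1$ in unary and a deterministic two-counter machine that halts from zero counters within $F_k(n)$ steps, decide whether it accepts. This is $\mathbf F_k$-hard by (1), because such machines simulate Turing machines with elementary slowdown [21], [23].

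We build a deterministic program with $k$ counters in which every effect has positive coordinate sum. Its first part is a variant of the usual weak computation of fast-growing functions [19].

Let $\mathrm{mv}(i,j)$ be a state with a self-loop guarded by $c_i$, of effect $2\mathbf e_j-\mathbf e_i$, followed by an exit edge of effect $\mathbf e_j$. Run honestly, it adds $2c_i+1$ to $c_j$ and empties $c_i$. Fragments are composed by directing the exit edge of one to the first state of the next.

Let $\Pi_1$ be $\mathrm{mv}(1,2)$ followed by $\mathrm{mv}(2,1)$. For $2\le j\le k-1$, let $\Pi_j$ be $\mathrm{mv}(1,j+1)$ followed by a loop state. The first edge of the loop state is guarded by $c_{j+1}$, has effect $2\mathbf e_1-\mathbf e_{j+1}$, and enters a copy of $\Pi_{j-1}$ that returns to the loop state. Its second edge exits with effect $\mathbf e_1$.

Suppose $\Pi_j$ is run honestly from $c_1=a$ and $c_2=\dots=c_{j+1}=0$. We claim that it ends with $c_1\ge F_j(a)$ and with these other counters zero again. For $j=1$ the result is $4a+3\ge F_1(a)$. For larger $j$, the loop runs $2a+1$ times. The first $a$ rounds raise $c_1$ to at least $a$. By induction, the remaining rounds raise it to at least $F_{j-1}^{(a+1)}(a)=F_j(a)$.

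The program begins with an edge of effect $n\mathbf e_1$, then $n+1$ copies of $\Pi_{k-1}$, and then $\mathrm{mv}(1,3)$. The honest run now has $c_3>2F_k(n)$, and all other counters are zero.

The second part simulates the machine by prime-power coding [21]. Machine counters $(\alpha,\beta)$ are represented by a number $Z=2^\alpha3^\beta13^\gamma$, with $\gamma$ arbitrary. One of $c_1,c_2$, the *source*, holds $Z-1$. The other, the *target*, is zero. Initially $Z=1$.

A *pass* with factor $\lambda\in\{13,26,39,13/2,13/3\}$ consists of an entry state and six loop states.

- The entry state has an edge guarded by $c_3$ that decrements $c_3$, adds $\lfloor\lambda\rfloor-2$ to the target, and enters loop state 1. Its second edge has effect $\mathbf e_1$ and leads to a terminal state rej.
- Loop state $i$, taken modulo 6, has an edge guarded by the source. This edge decrements the source, adds $\lfloor\lambda(i+1)\rfloor-\lfloor\lambda i\rfloor$ to the target, and enters loop state $i+1$. The second edge adds one to the target and exits.

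These effects are well defined because $6\lambda$ is an integer, and their sums are positive because $\lambda\ge4$. An honest pass empties the source, leaves $\lfloor\lambda Z\rfloor-1$ in the target, and exits from loop state $Z\bmod6$. Source and target then exchange roles.

An increment of the machine is a pass with factor 26 or 39. A test is a pass with factor 13, whose exit state shows whether $Z$ is divisible by 2 or by 3. If the tested counter is positive, a pass with factor $13/2$ or $13/3$ decrements it. The halting states of the machine become acc and rej. Each machine step takes at most two passes, so $c_3$ suffices. The honest run therefore ends in acc if the machine accepts, and in rej otherwise.

Every run of the program, honest or not, is finite. Each loop of the first part, and each loop within a pass, decrements a counter that its body does not increment. Each pass decrements $c_3$, which the second part never increments. By König's lemma there are finitely many reachable configurations.

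The program has polynomial size and has width $k$ by (W2). Propositions 9 and 10 now prove (a).

*Size of the CI-BRGs.* Take a machine that halts at once. In the last fragment $\mathrm{mv}(1,3)$, the honest run takes at least $F_k(n)$ edges. So every CI-BRG has a path with at least $F_k(n)$ arcs. The plant has no infinite firing sequence, so the nodes on this path are distinct. This proves (b). ∎

### C. On Verification

**Theorem 5.** For fixed $d\ge2$, reachability in $d$-dimensional VASS with effects in $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ and zero initial and final counters reduces in polynomial time to blockingness of possibly unbounded plants with $d+1$ conflicting transitions and one GMEC. Consequently, for $k\ge8$, non-blockingness of possibly unbounded plants with at most $k$ conflicting transitions is $\mathbf F_{\lfloor k/2\rfloor-1}$-hard.

*Proof:* View the VASS as a program by guarding each decrement. Add a cycle of $d$ check states, reached by an unguarded edge from the target state of the VASS. The $j$th check state has an edge to acc guarded by $c_j$, followed by an unguarded edge to the next check state. Finally, give every VASS state a last, unguarded edge to acc. All new effects are zero. Apply (W1) and Proposition 9.

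From any reachable marking, the plant can go on until it arrives at a program state. It can reach acc from every VASS state, and it can reach acc from a check state exactly when some counter is positive. So the plant is blocking exactly when the VASS reaches its target state with zero counters.

By [11, Theorem 3], this reachability problem is $\mathbf F_3$-hard for $d=6$ and $\mathbf F_j$-hard for $d=2j+1$, $j\ge4$. The classes $\mathbf F_j$ are closed under complement, so the claim follows. ∎

### D. On Three Conflicting Transitions

The last result shows that the number two in Corollary 1 is optimal and that Theorem 4(a) needs boundedness.

**Corollary 2.** Some net with three conflicting transitions has a non-semilinear reachability set. Moreover, the existence of a non-blocking supervisor is undecidable for possibly unbounded plants with three conflicting transitions.

*Proof:* For the first claim we adapt the example of Hopcroft and Pansiot [20]. Take the program that forever repeats an edge of effect $\mathbf e_3$ followed by $\Pi_1$. It has width 3 by (W2). In its net, add for each $t_j$ an output place that counts its firings.

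If the reachability set were semilinear, then so would be the set of pairs $(c_1,c_3)$ reachable at the start of a round. For each value of $c_3$ this set has finitely many values of $c_1$. Semilinearity would then give $c_1=O(c_3+1)$. But the honest run has $c_1=4^{c_3}-1$.

For the second claim, a deterministic two-counter machine is a deterministic program, and it has width 3 by (W1). By Proposition 10, a decision procedure would separate the machines that halt and accept from those that halt and reject. These two sets are recursively inseparable. ∎

## VII. Conclusion

We have shown that the non-conflicting part of a Petri net can be eliminated at elementary cost, leaving a VASS whose SCC dimension is at most the conflict rank. Non-blockingness with Presburger final sets is therefore primitive recursive for every fixed number of conflicting transitions. For bounded nets with at most $k\ge3$ conflicting transitions, both the worst-case size of a CI-BRG and the complexity of enforcement under full observation lie exactly at level $k$ of the fast-growing hierarchy.

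These are worst-case results, and we make no claim that Algorithm 1 is practical. The exact level of verification remains undetermined. By Theorem 5 and the proof of Theorem 2, better lower bounds for fixed-dimension VASS, or better run-length bounds in terms of SCC dimension, would narrow the gap.

## References

[1] C. Gu, Z. Ma, Z. Li, and A. Giua. Non-blockingness verification of bounded Petri nets using basis reachability graphs. *IEEE Control Systems Letters*, doi:10.1109/LCSYS.2021.3087937, 2021. Extended version: arXiv:2103.02475.

[2] C. Gu, Z. Ma, Z. Li, and A. Giua. Verification of nonblockingness in bounded Petri nets with minimax basis reachability graphs. arXiv:2003.14204.

[3] M. P. Cabasino, A. Giua, and C. Seatzu. Fault detection for discrete event systems using Petri nets with unobservable transitions. *Automatica*, 46(9), 2010.

[4] Z. Ma, Y. Tong, Z. Li, and A. Giua. Basis marking representation of Petri net reachability spaces and its application to the reachability problem. *IEEE Trans. Automatic Control*, 62(3), 2017.

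[5] W. M. Wonham and P. J. Ramadge. On the supremal controllable sublanguage of a given language. *SIAM J. Control and Optimization*, 25(3), 1987.

[6] P. Jančar and J. Leroux. On the home-space problem for Petri nets and its Ackermannian complexity. arXiv:2207.02697.

[7] J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. In *LICS*, 2019.

[8] Y. Fu, Q. Yang, and Y. Zheng. Improved algorithm for reachability in $d$-VASS. In *ICALP*, 2024. arXiv:2404.14781.

[9] W. Chen, Y. Fu, and Y. Zheng. Improving reachability in vector addition systems through pumpability. arXiv:2604.24095, 2026.

[10] W. Czerwiński, R. Guttenberg, Ł. Orlikowski, H. Sinclair-Banks, and Y. Zheng. Exploring VASS parameterised by geometric dimension. arXiv:2602.15483, 2026.

[11] X. Wang and H. Tan. Dimension and the complexity of VASS reachability. arXiv:2612.10793, 2026.

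[12] L. H. Landweber and E. L. Robertson. Properties of conflict-free and persistent Petri nets. *J. ACM*, 25(3), 1978.

[13] T. Hujsa, B. Berthomieu, S. Dal Zilio, and D. Le Botlan. On the Petri nets with a single shared place and beyond. arXiv:2005.04818.

[14] B. Bond and L. Levine. Abelian networks I. Foundations and examples. *SIAM J. Discrete Mathematics*, 30(2), 2016.

[15] W. Vogler and R. Wollowski. Decomposition in asynchronous circuit design. In *Concurrency and Hardware Design*, LNCS 2549, 2002.

[16] A. Costan, S. Gaubert, E. Goubault, M. Martel, and S. Putot. A policy iteration algorithm for computing fixed points in static analysis of programs. In *CAV*, 2005.

[17] R. Valk and M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica*, 21, 1985.

[18] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. In *LICS*, 2011.

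[19] E. W. Mayr and A. R. Meyer. The complexity of the finite containment problem for Petri nets. *J. ACM*, 28(3), 1981.

[20] J. Hopcroft and J.-J. Pansiot. On the reachability problem for 5-dimensional vector addition systems. *Theoretical Computer Science*, 8, 1979.

[21] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[22] J.-F. Raskin, M. Samuelides, and L. Van Begin. Games for counting abstractions. *Electronic Notes in Theoretical Computer Science*, 128(6), 2005.

[23] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Computation Theory*, 8(1), 2016.

[24] C. Haase. A survival guide to Presburger arithmetic. *ACM SIGLOG News*, 5(3), 2018.
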